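# Extending a periodic planting to a packing 15-colouring of the infinite square lattice is undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal packing colouring of the infinite square lattice was found by planting colours on a torus, blowing the torus up, and asking a SAT-solver for the rest. We ask whether this procedure must eventually succeed whenever the planting can be completed in the plane. For every $k\ge 15$ it need not: some periodic planting extends to a packing $k$-colouring of the lattice, but to no periodic one. Further, for each fixed $k\ge15$, it is undecidable whether a periodic planting extends, and whether it extends periodically, while the problem on a given torus is NP-complete. Plantings here are arbitrary partial colourings and may use all $k$ colours. The threshold $15$ is best possible, and our construction needs no computer.

**Keywords:** Packing Chromatic Number, Precolouring Extension, Aperiodicity, Undecidability

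**MSC:** 05C15, 03D35

## 1. Introduction

Packing colourings were introduced by Goddard et al. [7] as a model for assigning broadcast frequencies. A *packing $k$-colouring* of a graph gives each vertex a colour from $\{1,\ldots,k\}$ so that distinct vertices of colour $c$ are at distance greater than $c$. The least possible $k$ is the *packing chromatic number*. The *infinite square lattice* has vertex set $\mathbb Z^2$, and the distance from $(i,j)$ to $(i',j')$ is $|i-i'|+|j-j'|$. A colouring of it has *period* $N$ if it is invariant under translation by $(N,0)$ and by $(0,N)$, and is *periodic* if it has some period. For $N>k$, packing $k$-colourings of period $N$ are the same as packing $k$-colourings of the torus $C_N\Box C_N$.

The packing chromatic number of the lattice was placed between $9$ and $23$ in [7]. Computer searches later gave the lower bound $12$ [4] and the upper bound $17$ [14]. Martin, Raimondi, Chen and Martin [11] narrowed the range to between $13$ and $15$, and Subercaseaux and Heule [15] proved that the value is $15$.

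The $15$-colouring of [11] was obtained in three steps. Some vertices of a $24\times24$ torus were *planted*, meaning that their colours were fixed in advance. This partial colouring was *blown up* to $72\times72$ by repetition. A SAT-solver then coloured the remaining vertices.

**Further related work.** Computing the packing chromatic number is NP-hard [7], even for trees [5]. Such reductions are free to design the graph, whereas here it is fixed. Berger [2] proved that it is undecidable whether a set of Wang tiles tiles the plane. Undecidability has since been established for colouring periodic graphs [3] and for periodic satisfiability [6]. The closest work to ours is that of Abel et al. [1], who prove it for periodic planar 3SAT and for completing a periodic placement of trominoes. We take the same general route, from tiles through planar formulas to orthogonal drawings. Along it we use the crossover of Lichtenstein [10] and the AND and OR vertices of Hearn and Demaine [9].

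**Our question.** It was asked in [11] whether a packing $k$-colouring of the lattice implies a periodic one. We now know that it does, but only because the lower bound of [15] meets a periodic example. This says nothing about the method that found the example.

A *planting of period $N$* is a partial colouring of the lattice with period $N>k$, presented as an $N\times N$ array. A *$k$-extension* is a packing $k$-colouring of the lattice that agrees with it. The *$t$-fold blow-up is solvable* if there is a $k$-extension of period $tN$. We ask the following.

- If a planting has a $k$-extension, must some blow-up be solvable?
- Can one compute how many blow-ups to try before abandoning a planting?
- Can any other algorithm tell whether a planting extends?

**Our contribution.** All three answers are negative as soon as there are enough colours to colour the lattice at all.

**Theorem 1.** *Fix $k\ge15$.*

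1. *It is undecidable whether a periodic planting has a $k$-extension.*
2. *It is undecidable whether a periodic planting has a solvable blow-up. Hence no computable function of the period bounds the least solvable blow-up, where one exists.*
3. *Some periodic planting has $k$-extensions, none of which is invariant under a non-zero translation, and none of which is computable.*
4. *It is NP-complete whether a planting of period $N$ has a $k$-extension of period $N$.*

For $k\le14$ no planting extends, by [15], so the three decision problems are trivial.

The difficulty lies at $k=15$, where there is no spare colour from which to build gadgets. We first describe a variant of the colouring of [11] by a few congruences. In this variant the colours $8$, $9$, $12$ and $13$ have slightly more room than they need. We then show that this room suffices to simulate any periodic Boolean circuit, with only $8$, $9$ and $12$ ever appearing on unplanted vertices.

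## 2. Encoding and computation

Until Section 2.4 we have $k=15$, and every vertex $(i,j)$ with $i+j$ odd has colour $1$. The other vertices are called *cells*. The cell $(x,y)$, for $x,y\in\mathbb Z$, is the vertex $(x-y,\,x+y)$. Rows and columns of cells refer to these new coordinates.

The *gap* between cells $(x,y)$ and $(x',y')$ is $\max(|x-x'|,|y-y'|)$. Their distance in the lattice is twice their gap. So two cells may share colour $c$ exactly when their gap is at least $\lfloor c/2\rfloor+1$.

### 2.1. The base colouring

Put $e(y)=0$ for odd $y$, $e(y)=1$ for $y\equiv0\pmod4$, and $e(y)=2$ for $y\equiv2\pmod 4$. Define a colouring $\Phi$ by three rules.

- If $3\mid x$ and $y$ is even, or $3\nmid x$ and $y$ is odd, use $2$ for even $x$ and $3$ for odd $x$.
- If $x\equiv e(y)\pmod3$, use $4$ when $y\equiv2\pmod3$ and $5$ when $y\equiv1\pmod3$. When $y\equiv3\pmod6$ use $8$ or $9$, and when $y\equiv0\pmod6$ use $10$ or $11$, taking the colour with the parity of $x$.
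- In a row $y\equiv0\pmod4$ there remain the cells $x\equiv2,5,8\pmod9$, which receive $7,A,6$ respectively. In a row $y\equiv2\pmod4$ there remain $x\equiv1,4,7\pmod9$, which receive $B,6,7$.

In each column the $A$-cells alternate between $12$ and $14$, and the $B$-cells between $13$ and $15$. Each such column may use either alternation.

```
y=11   4  3  2  4  2  3  4  3  2  4  2  3  4  3  2  4  2  3
y=10   2  B  5  3  6  5  2  7  5  3  B  5  2  6  5  3  7  5
y= 9   8  3  2  9  2  3  8  3  2  9  2  3  8  3  2  9  2  3
y= 8   2  4  7  3  4  A  2  4  6  3  4  7  2  4  A  3  4  6
y= 7   5  3  2  5  2  3  5  3  2  5  2  3  5  3  2  5  2  3
y= 6   2  B 10  3  6 11  2  7 10  3  B 11  2  6 10  3  7 11
y= 5   4  3  2  4  2  3  4  3  2  4  2  3  4  3  2  4  2  3
y= 4   2  5  7  3  5  A  2  5  6  3  5  7  2  5  A  3  5  6
y= 3   8  3  2  9  2  3  8  3  2  9  2  3  8  3  2  9  2  3
y= 2   2  B  4  3  6  4  2  7  4  3  B  4  2  6  4  3  7  4
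y= 1   5  3  2  5  2  3  5  3  2  5  2  3  5  3  2  5  2  3
y= 0   2 11  7  3 10  A  2 11  6  3 10  7  2 11  A  3 10  6
```

*Figure 1: The repeating block of $\Phi$, for $0\le x\le17$.*

This pattern was read off from the $72\times72$ table of [11], and the arrangement of colours $1$ to $7$ is theirs. We have redistributed the larger colours. In particular, the pairs $\{8,9\}$ and $\{10,11\}$ have traded rows, which is essential in Section 2.2.

**Lemma 2.** *Distinct cells of colour $c$ in $\Phi$ have gap at least $g$, and every cell has gap at most $\rho$ from some cell of colour $c$, where $g$ and $\rho$ are as follows. In particular, $\Phi$ is a packing $15$-colouring.*

| $c$ | 2, 3 | 4, 5 | 6, 7 | 8, 9 | 10, 11 | 12, 13 | 14, 15 |
|---|---|---|---|---|---|---|---|
| gap required | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
| $g$ | 2 | 3 | 4 | 6 | 6 | 8 | 8 |
| $\rho$ | 1 | 1 | 2 | 3 | 3 | 4 | 4 |

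*Proof.* Each of $2,3$ occupies every second cell of every second column. Each of $4,5$ occupies every third cell of every third row. Each of $8,\ldots,11$ occupies every sixth cell of every sixth row. Each of $12,\ldots,15$ occupies every eighth cell of every ninth column. Colour $6$ occupies every fourth cell of the columns $x\equiv4,8\pmod9$, and colour $7$ every fourth cell of the columns $x\equiv2,7\pmod9$. For both, successive columns are $4$ or $5$ apart. ∎

### 2.2. The frame

For $(m,n)\in\mathbb Z^2$ put
$$X=9(4m+n),\qquad Y=6n+3,\qquad \varepsilon=(-1)^n.$$
The *junction* $(m,n)$ consists of the six cells
$$\ell=(X,Y),\quad a^\downarrow=(X+3,Y),\quad a^0=(X+5,Y+\varepsilon),$$
$$a^\uparrow=(X+6,Y),\quad b=(X+9,Y),\quad r=(X+10,Y-\varepsilon).$$
Here $a^0$ is an $A$-cell, $r$ is a $B$-cell, and the other four have colour $8$ or $9$.

The cells $a^0$ in column $9h+5$ come from the junctions with $n\equiv h\pmod4$, so they recur every $24$ rows. The same holds for the cells $r$ in column $9h+10$. We may therefore fix the alternations in $\Phi$ by requiring that every $a^0$ has colour $12$ and every $r$ has colour $13$.

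The *frame* $F$ is obtained from $\Phi$ by erasing all the $8$s and $9$s, erasing every $a^0$ and every $r$, and then giving every $b$ colour $13$. It is invariant under the cell translations $(36,0)$ and $(18,12)$, which shift the junctions by $(1,0)$ and $(0,2)$.

The uncoloured cells of $F$ are called *open*. They are partitioned into

- a *triangle* $\{a^\downarrow,a^0,a^\uparrow\}$ at each junction, and
- a *wire* from each junction $(m,n)$ to $(m+1,n)$, consisting of the ten cells $r,(X+12,Y),(X+15,Y),\ldots,(X+36,Y)$. The last of these is the cell $\ell$ of $(m+1,n)$.

```
x-X     0  1  2  3  4  5  6  7  8  9 10 11 12 13 14 15
Y+1     .  .  .  .  . a0  .  .  .  .  .  .  .  .  .  .
Y       l  .  . a↓  .  . a↑  .  . 13  .  .  o  .  .  o
Y-1     .  .  .  .  .  .  .  .  .  .  r  .  .  .  .  .
```

*Figure 2: A junction of $F$ with $n$ even. Dots keep their colours from $\Phi$, and the cells marked o continue the wire.*

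Call two open cells *linked* if they are consecutive in a wire, lie in a common triangle, or form one of the pairs $\{\ell,a^\downarrow\}$ and $\{a^\uparrow,r\}$ of a junction.

**Lemma 3.** *A colouring of the open cells gives a $15$-extension of $F$ if and only if*

1. *each triangle has exactly one $12$, and all other open cells have colour $8$ or $9$;*
2. *linked cells have different colours;*
3. *the cell $a^\uparrow$ of $(m,n)$ and the cell $a^\downarrow$ of $(m,n+1)$ never both have colour $12$.*

*Proof.* We first show that (1) holds in any extension. An open cell has neighbours of colour $1$. The classes of $2,\ldots,7,10,11,14,15$ are intact, so the values of $\rho$ in Lemma 2 exclude these colours. Each $13$ has moved by a gap of at most $1$, so every cell has gap at most $5$ from a $13$. This excludes $13$.

Only $8$, $9$ and $12$ remain. The cells of a triangle have pairwise gaps at most $3$, so they use each of these once. Thus each $12$ of $\Phi$ is either still present or replaced by one at gap at most $2$. Every wire cell therefore has gap at most $4+2=6$ from one of these $12$s, and cannot itself have colour $12$. This proves (1).

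Now assume (1). Only the colours $8$, $9$, $12$ and $13$ need checking.

*Colour 13.* The $13$s originating in column $9h+10$ lie in columns $9h+9$ and $9h+10$. Those with different $h$ have gap at least $8$. For a fixed $h$ they were spaced $8$ rows apart, and every third one has moved by one row. Their gaps are thus at least $7$, as required.

*Colour 12.* The $12$s originating in column $9h+5$ lie in columns $9h+3$, $9h+5$ and $9h+6$. For a fixed $h$ their gaps are at least $7$, as before. For different $h$ the columns differ by at least $7$, except for the pair $9h+6$ and $9(h+1)+3$, which differ by $6$. A $12$ in the first is the $a^\uparrow$ of a junction with $n\equiv h\pmod 4$. A $12$ in the second is the $a^\downarrow$ of a junction with $n'\equiv h+1\pmod4$. Their rows differ by $6$ if $n'=n+1$, and by at least $18$ otherwise. When $n'=n+1$ the junctions have the same $m$. So colour $12$ is legal exactly when (3) holds.

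*Colours 8 and 9.* It suffices to show that two open cells have gap at most $4$ exactly when they are linked. For a fixed $n$ the open cells lie in rows $Y-1,Y,Y+1$, and their values of $x-X$ are
$$\ldots,-6,-3,\ 0,\ 3,\ 5,\ 6,\ 10,\ 12,\ 15,\ldots,$$
repeating with period $36$. The pairs differing by at most $4$ are precisely the linked ones.

Open cells belonging to different $n$ are at least $5$ rows apart, unless they belong to $n$ and $n+1$ and lie in rows $Y+1$ and $Y+5$. In that case both are of type $a^0$ (if $n$ is even) or both are of type $r$ (if $n$ is odd). Their columns then differ by a non-zero multiple of $9$. ∎

We now regard the junctions $(m,n)$ as the points of a new square grid, the *junction grid*. Its horizontal edges are the wires. In an extension, a wire alternates between $8$ and $9$. As it has ten cells, exactly one of its ends has colour $9$, and we say that it *points to* the junction at that end.

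The *state* of a junction is *up*, *down* or *idle* according as its $12$ is on $a^\uparrow$, $a^\downarrow$ or $a^0$. An up junction *claims* the vertical edge above it, and a down junction claims the one below it.

**Lemma 4.** *The $15$-extensions of $F$ correspond bijectively to the choices of states and wire directions satisfying the following rules.*

- **(R1)** *No vertical edge is claimed by both its ends.*
- **(R2)** *At an idle junction, exactly one of the two wires points to it.*

*Moreover, the following holds in every extension.*

- **(R3)** *The cell $a^0$ of a junction has colour $9$ if and only if either the junction is up and its left wire points to it, or it is down and its right wire points to it.*

*Proof.* Rule (R1) is condition (3) of Lemma 3. At an idle junction the path $\ell,a^\downarrow,a^\uparrow,r$ must alternate between $8$ and $9$. This is possible, in one way, exactly when $\ell$ and $r$ differ, which is (R2).

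At an up junction the only requirement is that $\ell,a^\downarrow,a^0$ alternate. This can always be met in exactly one way, and it gives $a^0$ the colour of $\ell$. At a down junction the path $a^0,a^\uparrow,r$ likewise gives $a^0$ the colour of $r$. ∎

By planting one more cell we can thus prescribe the state of a junction (plant a $12$), prescribe the direction of a wire (plant a $9$ at one end), or impose the alternative in (R3) (plant a $9$ on $a^0$).

### 2.3. Encoding a circuit

A *circuit of period $p$* assigns to each point $z\in\mathbb Z^2$ a relation $R_z\subseteq\{0,1\}^4$, depending only on $z$ modulo $p$. A *solution* puts a bit on each edge of the grid $\mathbb Z^2$ so that, at each $z$, the bits to the north, east, south and west form a tuple of $R_z$.

**Proposition 5.** *There is a constant $M$ for which the following holds. From a circuit of period $p$ one can compute, in time polynomial in $p$, a planting of period $N=144Mp$ containing $F$, such that*

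1. *every solution yields a $15$-extension, which has period $tN$ if the solution has period $tp$;*
2. *every $15$-extension yields a solution, computable from it. If the extension is periodic, or is invariant under some non-zero translation, then so is the solution.*

*Proof.* We pass from the circuit to a plane formula, then to an orientation problem, then to a drawing in the junction grid, and finally to a planting.

*Step 1: a plane formula.* For each of the finitely many relations $R$, fix a formula in conjunctive normal form, with at most three literals per clause, whose satisfying assignments project onto $R$ on four *terminal* variables. Draw its variable–clause incidence graph in a disc, with the terminals on the boundary in compass order.

We may assume there are no crossings. Indeed, Lichtenstein [10] gives such a formula, drawn in a disc without crossings, with boundary variables $u,v,u',v'$ in cyclic order, whose values extend to a satisfying assignment exactly when $u=u'$ and $v=v'$. A copy of it replaces each crossing.

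Divide the plane into unit squares indexed by $\mathbb Z^2$, and put the disc for $R_z$ inside square $z$. Join facing terminals $u,u'$ of adjacent squares by the clauses $u\vee\neg u'$ and $\neg u\vee u'$, drawn in the left or lower square. Two edges then cross each side of each square, and we make them cross at its points of trisection.

Pad each clause to three literals by repeating a literal from its own square. Add a clause $u\vee u\vee\neg u$ beside each variable $u$, so that every variable occurs at least three times. The formula is still plane, and its satisfying assignments project onto the solutions of the circuit.

*Step 2: an orientation problem.* Replace each variable by a small cycle, its *ring*, with one vertex for each occurrence. These vertices are called *forks*. We obtain a cubic plane graph $G$.

Each fork has a distinguished edge, its *stem*. For a positive occurrence this is the ring edge along which a clockwise traversal enters the fork. For a negative occurrence it is the other ring edge. An orientation of some or all of the edges of $G$ is *good* if

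- every clause vertex has an incoming edge, and
- at every fork, the stem is incoming or both other edges are incoming.

In a good orientation each fork has an incoming ring edge, so each ring is a directed cycle. Read clockwise as true. At the fork of a false literal the stem is outgoing, so the edge joining the fork to its clause points to the fork. Every clause therefore contains a true literal.

Conversely, a satisfying assignment gives a good orientation of all the edges. Direct the rings according to the truth values, and direct each remaining edge to its clause if its literal is true, and to its fork otherwise.

*Step 3: a drawing.* Redraw each of the finitely many kinds of square using horizontal and vertical segments with rational endpoints, keeping the same points on the boundary. Arrange that the three edges at each vertex leave upwards, downwards and to the right, with the stem of a fork leaving upwards. This is done by twisting a small disc around each vertex and then approximating the curves by staircases.

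Scale by an even integer $M$, the same for all circuits, so that all endpoints of segments lie in $3\mathbb Z^2$. We obtain a subdivision $D$ of $G$ as a subgraph of the junction grid. Since $D$ is a union of segments of length $3$ joining points of $3\mathbb Z^2$,

- **(D1)** no edge outside $D$ has both ends in $D$;
- **(D2)** no junction outside $D$ has both its vertical neighbours in $D$.

*Step 4: the planting.* Add the following to $F$.

- A junction outside $D$ is prescribed to be down if the junction below it is in $D$, and up otherwise.
- A wire outside $D$ with an end in $D$ is prescribed to point away from that end, with one exception: the left wire of a fork points to the fork.
- A wire with no end in $D$ is prescribed to point right.
- At every fork, $a^0$ is planted with $9$.

By (D1) and (D2), every vertical edge outside $D$ with an end in $D$ is claimed by its other end. The prescribed states obey (R1), since a prescribed down junction lies directly above a junction of $D$.

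Translating the circuit by $z=(z_1,z_2)$ shifts the junctions by $Mz$. In the coordinates of the original lattice this is the translation
$$\tau(z)=M(36z_1+3z_2,\ 36z_1+15z_2),$$
which preserves $F$ because $M$ is even. The planting is invariant under $\tau(p\mathbb Z^2)$. As $\tau(5,-12)=(144M,0)$ and $\tau(-1,12)=(0,144M)$, it has period $N$. It is assembled from finitely many fixed pieces, so it can be computed in polynomial time.

*Step 5: from a solution to an extension.* Extend the solution to a satisfying assignment, by a fixed rule within each square. Take the good orientation from Step 2, and direct each path of $D$ as the edge of $G$ that it represents. This directs all the remaining wires.

Make a junction of $D$ up if the edge above it is an incoming edge of $D$. Failing that, make it down if the edge below it is an incoming edge of $D$. Otherwise make it idle. Junctions of $D$ claim only incoming edges of $D$, so (R1) holds.

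A fork with an incoming stem is up, and its left wire points to it. Any other fork is down, and its right wire points to it. By (R3), the planted $9$s at forks are respected.

Every junction of $D$ has an incoming edge of $D$, so an idle junction, which is not a fork, has an incoming wire in $D$. Its other wire either continues the same directed path or lies outside $D$. In both cases that wire points away, so (R2) holds.

Lemma 4 now gives an extension. All our choices commute with translation by $p\mathbb Z^2$, which gives the claim about periods.

*Step 6: from an extension to a solution.* Direct the horizontal edges of $D$ as their wires point. Direct each claimed vertical edge of $D$ towards the junction claiming it. By (R1) and Step 4, a junction of $D$ can claim only an edge of $D$.

Every junction of $D$ other than a fork now has an incoming edge of $D$. This is clear if it is up or down. If it is idle, a wire points to it by (R2), and that wire belongs to $D$ because those outside $D$ point away. At a fork, (R3) shows that the stem is incoming, or else both the lower and the right edges are.

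A path of $D$ representing an edge of $G$ has $q$ internal junctions and $q+1$ edges, for some $q$. The internal junctions account for at least $q$ incoming edges. So at most one edge of the path points to an end of it. If one does, direct the edge of $G$ towards that end. The result is a good orientation, and Step 2 gives a solution.

Each bit of this solution is read from finitely many cells, by a rule that turns translation by $\tau(z)$ into translation by $z$, for $z\in p\mathbb Z^2$. Every translation of the lattice has a positive multiple in $\tau(p\mathbb Z^2)$. This gives the claims about invariance. ∎

### 2.4. More than fifteen colours

Additional colours might make a planting easier to extend. We prevent this by planting them in place of some $1$s.

**Lemma 6.** *Fix $k>15$. One can periodically recolour some vertices of colour $1$ with colours $16,\ldots,k$, respecting the packing condition, so that every cell keeps a neighbour of colour $1$ and is within distance $c$ of a vertex of colour $c$, for each $c=16,\ldots,k$.*

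*Proof.* Work in the original coordinates, and call $(i,j)$ *spare* if $i$ is even and $j$ is odd. The spare vertices have density $1/4$, and every cell has two neighbours that are not spare.

For a colour $c$, let $L$ be the power of two with $L\le c<2L$, and let $\Gamma_L$ be the group generated by $(L,L)$ and $(-L,L)$. Distinct points of a coset of $\Gamma_L$ are at distance at least $2L>c$. Every vertex is within distance $L\le c$ of the coset. So it suffices to find disjoint cosets of spare vertices, one for each $c$.

Choose them in increasing order of $c$. Each $L$ serves at most $L$ colours, and a coset has density $1/(2L^2)$. The cosets already chosen thus have total density at most
$$\sum_{L=16,32,\ldots}\frac1{2L}=\frac1{16}<\frac14,$$
and some spare vertex is unused. Both the spare set and the used set are unions of cosets of the current $\Gamma_L$. The whole coset of that vertex is therefore available. ∎

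Apply this recolouring to a planting from Proposition 5. Its unplanted vertices are all cells, and they can take neither colour $1$ nor a colour above $15$. The constraints on colours $2,\ldots,15$ are unchanged. So exactly the same colourings of the unplanted cells work before and after. Conclusions (1) and (2) of Proposition 5 therefore hold for $k$-extensions too, with $N$ multiplied by a constant depending only on $k$.

### 2.5. The proof of Theorem 1

A circuit can *carry* a variable along a connected set of edges, by requiring those that meet at a point to agree. Different variables may cross at a point.

A circuit can also impose a clause on variables carried by $w$ consecutive horizontal lines. Take a vertical line crossing them, and let $e_{h-1}$ and $e_h$ be its bits just below and above the $h$th crossing. Require
$$e_0=0,\qquad e_h=e_{h-1}\vee\lambda_h,\qquad e_w=1,$$
where $\lambda_h$ is the disjunction of the clause's literals in the $h$th variable, or $0$ if there are none. In building solutions below, unused edges get the bit $0$.

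*Part (4).* Membership in NP is clear. Given a 3SAT instance with $w$ variables and $s$ clauses, carry the variables on $w$ consecutive horizontal lines and impose the clauses on $s$ vertical lines. Repeat this with period $p=w+s+1$ in both directions. If the instance is satisfiable, the circuit has a solution of period $p$, so the planting has an extension of period $N$. If not, the circuit has no solution, so the planting has no extension.

*From tiles to circuits.* A set of Wang tiles is a finite set of unit squares with coloured sides. A tiling places a translate of one of them at each position of $\mathbb Z^2$ so that touching sides match.

Given tiles numbered $1,\ldots,w$, divide the points of the circuit into square blocks of side $w+1$. Give the position $(\alpha,\beta)$ the *home block* $(2\alpha-\beta,\ \alpha+2\beta)$. In every row of blocks, and in every column of blocks, each fifth block is a home.

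For $1\le h\le w$, carry a variable $T_{\alpha,\beta,h}$ on a cross. This consists of the $h$th horizontal line within the row of five blocks centred on the home, and the $h$th vertical line within the column of five blocks centred on it. No edge carries two variables. Use the last vertical line of the home block to impose
$$T_{\alpha,\beta,1}\vee\cdots\vee T_{\alpha,\beta,w}.$$

The horizontal lines of $(\alpha,\beta)$ cross the vertical lines of $(\alpha+1,\beta)$ two blocks to the right of its home. They cross those of $(\alpha,\beta+1)$ one block to the left. At each such crossing, forbid both variables to be true if the corresponding tiles do not match. This defines a circuit of period $5(w+1)$.

A tiling gives a solution, which is periodic if the tiling is. A solution gives a tiling, by placing at $(\alpha,\beta)$ the least $h$ for which $T_{\alpha,\beta,h}$ is true. This tiling is computable from the solution. It is periodic, or invariant under a non-zero translation, if the solution is.

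Combining this with Proposition 5 and Lemma 6, we compute from each tile set a periodic planting. It has a $k$-extension exactly when the tiles tile the plane. It has a solvable blow-up exactly when they tile periodically.

*Parts (1) and (2).* The existence of a tiling is undecidable by Berger [2]. The existence of a periodic tiling is undecidable by Gurevich and Koryakov [8]. A computable bound on the least solvable blow-up would decide the latter by exhaustive search.

*Part (3).* Myers [12] gives a tile set that tiles the plane but has no computable tiling. Its planting has extensions, and none of them is computable. If one were invariant under a non-zero translation, so would be some tiling. A tile set with such a tiling also has a periodic one, by the standard pigeonhole argument (see [13]). A periodic tiling is computable, which is a contradiction. ∎

## 3. Discussion

Besides periodicity, the questions in [11] concern whether colour $1$ can have density $1/2$ and whether the frequencies of the colours can be monotone. Neither property helps to make an extension periodic. In every $15$-extension of $F$, each wire holds five $8$s and five $9$s, and each triangle holds one each of $8$, $9$ and $12$. All these extensions therefore have the following frequencies, which are exactly those of the $72\times72$ colouring of [11].

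| colour | 1 | 2, 3 | 4, 5 | 6, 7 | 8–11 | 12–15 |
|---|---|---|---|---|---|---|
| frequency of each | 1/2 | 1/8 | 1/18 | 1/36 | 1/72 | 1/144 |

This includes the non-computable extensions in Theorem 1(3) for $k=15$.

Our plantings fix most of the lattice and use every colour, and we have made no attempt to keep their periods small. The successful plantings of [11] consisted only of the classes of a few small colours. Theorem 1 does not cover that restricted form, and it leaves the following questions open.

- Does extension to a $15$-colouring remain undecidable when only the colours $1$ to $7$ may be planted?
- Is it decidable whether a colouring of finitely many vertices extends to a packing $15$-colouring of the lattice?
- If such a finite colouring extends, must it extend periodically?

## References

[1] Z. Abel, H. Akitaya, L. Chung, E. D. Demaine, J. Diomidova, D. Hendrickson, S. Langerman and J. Lynch. Undecidability of tiling with a tromino. arXiv:2509.07906, 2025.

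[2] R. Berger. The undecidability of the domino problem. *Mem. Amer. Math. Soc.* 66 (1966).

[3] S. A. Burr. Some undecidable problems involving the edge-coloring and vertex-coloring of graphs. *Discrete Math.* 50 (1984).

[4] J. Ekstein, J. Fiala, P. Holub and B. Lidický. The packing chromatic number of the square lattice is at least 12. arXiv:1003.2291, 2010.

[5] J. Fiala and P. A. Golovach. Complexity of the packing coloring problem for trees. *Discrete Appl. Math.* 158 (2010).

[6] M. H. Freedman. $K$-sat on groups and undecidability. *Proc. STOC*, 1998.

[7] W. Goddard, S. M. Hedetniemi, S. T. Hedetniemi, J. M. Harris and D. F. Rall. Broadcast chromatic numbers of graphs. *Ars Combin.* 86 (2008).

[8] Yu. Sh. Gurevich and I. O. Koryakov. Remarks on Berger's paper on the domino problem. *Siberian Math. J.* 13 (1972).

[9] R. A. Hearn and E. D. Demaine. *Games, Puzzles, and Computation*. A K Peters, 2009.

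[10] D. Lichtenstein. Planar formulae and their uses. *SIAM J. Comput.* 11 (1982).

[11] B. Martin, F. Raimondi, T. Chen and J. Martin. The packing chromatic number of the infinite square lattice is between 13 and 15. *Discrete Appl. Math.* 225 (2017), 136–142.

[12] D. Myers. Nonrecursive tilings of the plane. II. *J. Symbolic Logic* 39 (1974).

[13] R. M. Robinson. Undecidability and nonperiodicity for tilings of the plane. *Invent. Math.* 12 (1971).

[14] R. Soukal and P. Holub. A note on packing chromatic number of the square lattice. *Electron. J. Combin.* 17 (2010), N17.

[15] B. Subercaseaux and M. J. H. Heule. The packing chromatic number of the infinite square grid is 15. *Proc. TACAS*, 2023. arXiv:2301.09757.
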